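# Phase selection in Markov generative models for large images, with applications to jump processes and to Pearson diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov generative model noises the data during a time $t$ and then runs the backward dynamics from pure noise. For a fixed number $N$ of pixels, its output converges to the data as $t\to\infty$. We study large $d$-dimensional images with finitely many pixel values, using the exact backward dynamics and measuring errors on spatially averaged local observables.

For an ergodic random field, we prove that a noising time independent of $N$ suffices for every reversible blockwise jump dynamics if and only if the ergodic theorem holds at an exponential rate. For a finite-range Gibbs measure, this means the absence of phase coexistence.

We then identify the output at coexistence. We assume finitely many pure phases that form macroscopic domains, and also exponential mixing when the lowest spectral level does not decide. Whatever the phase of the data, the model selects the phases whose first non-vanishing spectral coefficients have the highest energy, and then the smallest norm. A losing phase with surface-order large deviations and first energy $E$ is recovered at the time $\frac{\ln N}{2dE}+O(1)$. We also show that, to leading order in relative entropy, the output is a Gibbs measure with an explicitly shifted interaction. The hypotheses are verified for (i) Potts and spin models noised by jumps, and (ii) lattice gases noised by diffusions.

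## I. Introduction

In a Markov generative model, the pixels of an image relax independently towards noise during a time $t$. New images are produced by running the time-reversed dynamics from pure noise. Even if this reversed dynamics is known exactly, the law $B^{[0,t]}$ of the output differs from the data law $P^{ini}$, because the noised data are not yet pure noise. Monthus [1] computed this bias for fixed $N$ and large $t$, in terms of the gap $e_1$ and the first left eigenvector $l_1$ of a single pixel:
$$
\frac{B^{[0,t]}(\vec C)}{P^{ini}(\vec C)}=1-e^{-2e_1t}\sum_{n}\langle l_1(C_n)\rangle\big[l_1(C_n)-\langle l_1(C_n)\rangle\big]+\dots \tag{1}
$$
The correction is a sum over all pixels, so this expansion does not control large images.

Large $N$ has been approached through large deviations [2], through the mixing of the forward process [3,4], and through the speciation of mean-field and mixture models [5]. Contraction of the backward dynamics is known under dissipativity assumptions [6]. In practice, a noising time that is too short is known to favor images of medium brightness [7]. To our knowledge, the output of the backward dynamics has not been identified for lattice data at phase coexistence.

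The present paper addresses three questions. When can $t$ be chosen independently of $N$? When it cannot, what is generated instead of the data? How large must $t$ then be?

Theorem 1 answers the first question for all ergodic fields with finitely many values, when convergence is required for every blockwise noise. Theorems 2 and 3 concern finite-range Gibbs data under the hypotheses of section II.D. They show that the limits $N\to\infty$ and $t\to\infty$ need not commute: a model built exactly from one phase can generate another. Ties in the selection rule, such as those caused by a symmetry of both data and noise, are not decided here.

The backward propagator is a Gibbs measure in a field created by the noise, as in the study of Gibbs–non-Gibbs transitions [8]. The selection is therefore a form of order by disorder [9]. Our proofs rest on two entropy inequalities valid for arbitrary data, and use no contour expansion of the disordered system.

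Section II introduces the forward dynamics and the data. Section III derives the entropy inequalities, and section IV the three theorems. Sections V and VI treat jump processes and diffusions, and section VII concludes.

## II. Spectral properties of the forward dynamics and of the data

This section fixes the notation and the hypotheses. The letters $K$ and $\kappa$ denote positive constants, independent of $N$ and $t$, that may change from line to line. Relative entropy is written KL. We often use
$$
\mathbb E_P f\le \mathrm{KL}(P\|P')+\ln \mathbb E_{P'}e^{f},\qquad P(G)\le\frac{\mathrm{KL}(P\|P')+\ln2}{\ln[1/P'(G)]}. \tag{2}
$$

### A. Forward propagator for a single pixel

One pixel evolves reversibly with steady state $p_*$. Its spectrum $0=e_0<e_1\le e_2\le\dots$ has no finite accumulation point, and its left eigenvectors $l_\alpha$ are orthonormal in $L^2(p_*)$. The pixels of the data take values in a finite subset $\mathcal A$ of the state space. For $C\in\mathcal A$, the propagator has the density
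$$
k_t(C,c)=1+\sum_{\alpha\ge1}e^{-te_\alpha}l_\alpha(C)l_\alpha(c) \tag{3}
$$
with respect to $p_*$. We assume that:

- the series converges in $L^2(p_*)$ for $t>0$;
- each $l_\alpha$ has a stretched-exponential tail under $p_*$;
- $\|1/k_t(C,\cdot)\|_2$ stays bounded as $t\to\infty$.

These conditions hold for every irreducible reversible finite chain and for the three Pearson diffusions of [1] (see section VI). They are stable under finite products, so a cell of several pixels may be treated as one pixel.

### B. Bounded approximation of the propagator

Fix an energy $E\ge e_1$ and let $I=\{\alpha\ge1:e_\alpha\le2E\}$. For $\alpha\in I$, let $\hat l_\alpha$ be $l_\alpha\mathbf 1_{|l_\alpha|\le t^K}$ minus its mean. If $K$ is large, then $\|\hat l_\alpha-l_\alpha\|_2\le e^{-t^2}$ for large $t$. The function
$$
\hat k_t(C,c)=1+\sum_{\alpha\in I}e^{-te_\alpha}l_\alpha(C)\hat l_\alpha(c)=1+O(t^Ke^{-e_1t})
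$$
is then a probability density. Parseval's identity gives $\|k_t(C,\cdot)-\hat k_t(C,\cdot)\|_2=o(e^{-2Et})$. Since $|\ln x-\ln y|\le|x-y|(1/x+1/y)$, the Cauchy–Schwarz inequality yields
$$
\int\max_{C\in\mathcal A}\big|\ln k_t(C,c)-\ln\hat k_t(C,c)\big|\,dp_*(c)=o(e^{-2Et}). \tag{4}
$$

### C. Spectral weights of a translation-invariant field

Images live on a cube $\Lambda\subset\mathbb Z^d$ of $N$ sites, ordered lexicographically. We write $\mathcal S=N^{1-1/d}$ for the surface scale and $P_*=p_*^{\otimes N}$ for pure noise.

For a cube $\Delta$, the empirical field $\mathcal R_\Delta$ is the law of a uniform random translate of the periodic extension of the configuration in $\Delta$. For a law $P$ on images, put $\bar P=\mathbb E_P\mathcal R_\Lambda$. We fix a metric, dist, for the weak topology on fields.

As in [1], a finitely supported multi-index $\vec\alpha\neq\vec 0$ has the observable $L_{\vec\alpha}=\prod_nl_{\alpha_n}(C_n)$ and the energy $E_{\vec\alpha}=\sum_ne_{\alpha_n}$. These energies form a discrete set. The product built from the $\hat l_\alpha$ is written $\hat L_{\vec\alpha}$. The *spectral weight* of a translation-invariant field $\nu$ at the energy $E$ is
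$$
W_E(\nu)=\sum_{\vec\alpha:\;E_{\vec\alpha}=E}\nu(L_{\vec\alpha})^2, \tag{5}
$$
where the sum runs over the multi-indices whose last site is the origin. In particular, $W_{e_1}$ is the squared magnetization.

### D. Gibbs data and their phases

Consider a real-valued, translation-invariant interaction of finite range $r$, with Gibbs kernels $\gamma_\Delta(\cdot|\vec C)$. We call $P^{ini}$ *Gibbs data* if:

- each configuration of the boundary layer of $\Lambda$ of width $r$ has probability at least $e^{-K\mathcal S}$;
- given this layer, the interior follows the Gibbs kernel.

This covers fixed, free and periodic boundary conditions, and marginals of infinite-volume Gibbs measures. Every Gibbs measure $\nu$ of the same interaction then satisfies
$$
\mathrm{KL}(\nu|_\Lambda\,\|\,P^{ini})\le K\mathcal S. \tag{6}
$$
We shall use the following consequence of the variational principle [10, Ch. 15].

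**(F)** For each $\epsilon>0$ there is $\kappa>0$ with the following property. In all large cubes $\Delta$, under every boundary condition, $\mathcal R_\Delta$ lies within $\epsilon$ of a translation-invariant Gibbs measure with probability at least $1-e^{-\kappa|\Delta|}$.

The *phases* are the ergodic Gibbs measures. A cube is *$\epsilon$-pure* if its empirical field is within $\epsilon$ of a phase. Let $\Delta_u(n)$ be the cube of radius $u$ centered at $n$, and put $\Delta_u=\Delta_u(0)$. Each result below states which of the following hypotheses it needs.

**(H1) Finitely many pure phases.** The phases are $\nu_1,\dots,\nu_A$, and each has a trivial tail.

**(H2) Macroscopic domains.** For every $\epsilon>0$ there is an integer $k$ with the following property. Divide a cube of side $k\ell$ into $k^d$ cubes of side $\ell$. The Gibbs probability that more than $\epsilon k^d$ of them are not $\epsilon$-pure tends to zero as $\ell\to\infty$, uniformly in the boundary condition.

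**(H3) Exponential mixing.** For each phase $\nu_a$ and each $f$ supported in $\Delta_u$ with $|f|\le1$, the variance of $\gamma_{\Delta_{2u}}(f|\cdot)$ under $\nu_a$ is at most $Ke^{-\kappa u}$.

**(H4) Surface-order large deviations.** For each $a$ and each $\epsilon>0$, there is $\kappa>0$ such that $\nu_a(\mathrm{dist}(\mathcal R_\Lambda,\nu_a)>\epsilon)\le e^{-\kappa\mathcal S}$ for large $N$.

We take $d\ge2$ whenever these hypotheses are used. Section V.A derives (H2) and (H4) from a Peierls bound.

Let $E_a$ be the lowest energy with $W_{E_a}(\nu_a)>0$, and put $W_a=W_{E_a}(\nu_a)$. If there is no such energy, put $E_a=\infty$ and $W_a=0$. A phase is *optimal* if it maximizes $E_a$ and, among the maximizers, minimizes $W_a$.

## III. Variational properties of the reconstructive backward dynamics

This section bounds the entropy cost of the backward dynamics from both sides. Lemmas 1 and 2 hold for arbitrary data. Lemmas 3 and 4 evaluate them for Gibbs data.

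### A. The backward dynamics as a minimizer

Let $P^{Joint}$ be the joint law of an image $\vec C$ and its noised version $\vec c$ at time $t$. The backward propagator is the conditional law of $\vec C$ given $\vec c$. Let $Q$ be the joint law obtained by drawing $\vec c$ from $P_*$ and applying this propagator. The image marginal of $Q$ is $B=B^{[0,t]}$.

By the chain rule, $Q$ minimizes $\mathrm{KL}(Q'\|P^{Joint})$ among all joint laws $Q'$ with noise marginal $P_*$. This is the classical projection property behind the EM algorithm [11].

For all such $Q'$, Eq. (4) shows that replacing $k_t$ by $\hat k_t$ changes this relative entropy by $o(Ne^{-2Et})$. Let $\hat P_{\vec C}$ be the product law with density $\prod_n\hat k_t(C_n,c_n)$, and put
$$
\mathcal D(Q')=\mathbb E_{Q'}\,\mathrm{KL}\big(Q'(\cdot|\vec C)\,\|\,\hat P_{\vec C}\big).
$$
If $Q'$ has the image marginal $\nu$, the chain rule in the other order gives
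$$
\mathrm{KL}(B\|P^{ini})+\mathcal D(Q)\le \mathrm{KL}(\nu\|P^{ini})+\mathcal D(Q')+o(Ne^{-2Et}). \tag{7}
$$
The error is uniform in $N$, $P^{ini}$ and $Q'$ as $t\to\infty$.

### B. Upper bound from a trial distribution of images

We construct $Q'$ by subtracting the predictable part of the signal, as in the innovations method of filtering [12]. Draw $\vec C$ from a trial law $\nu$. Then draw $z_n$, in the order of the sites, with the following density with respect to $p_*$:
$$
g_n(z)=\hat k_t(C_n,z)-\sum_{\alpha\in I}e^{-te_\alpha}m_{n\alpha}\hat l_\alpha(z),\qquad m_{n\alpha}=\mathbb E\big[l_\alpha(C_n)\,\big|\,z_j,\ j<n\big]. \tag{8}
$$
Put
$$
U(\nu)=\frac12\sum_n\sum_{\alpha\in I}e^{-2te_\alpha}\,\mathbb E\,m_{n\alpha}^2 .
$$

**Lemma 1.** As $t\to\infty$, uniformly in $N$, $P^{ini}$ and $\nu$,
$$
\mathrm{KL}(B\|P^{ini})+\mathcal D(Q)\le \mathrm{KL}(\nu\|P^{ini})+(1+o(1))\,U(\nu)+o(Ne^{-2Et}). \tag{9}
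$$

*Proof.* Each $g_n$ has integral one and is uniformly $1+o(1)$. Its average over $C_n$, given the earlier $z_j$, is identically one. Hence $\vec z$ has the law $P_*$, and Eq. (7) applies to the law of $(\vec C,\vec z)$.

For two densities that are uniformly $1+o(1)$, the relative entropy is $\frac12+o(1)$ times the squared $L^2$ distance. The Gram matrix of the $\hat l_\alpha$ tends to the identity. The chain rule therefore gives $\mathcal D(Q')=(1+o(1))U(\nu)$. ∎

The $m_{n\alpha}$ are bounded. Choosing $\nu=P^{ini}$ thus gives, for large $t$ and all $N$,
$$
\mathrm{KL}(B\|P^{ini})\le KNe^{-2e_1t}. \tag{10}
$$

### C. Lower bound from the order present in the generated image

If an image is ordered over a large cube, the forward dynamics transmits part of this order to its noised version. Pure noise carries no such order, and this mismatch costs entropy.

**Lemma 2.** Let $E'\le E$ and $\theta=e^{-E't}$. Fix a finite set $\mathcal F$ of multi-indices of energy $E'$ with last site at the origin. Take disjoint cubes $\Delta\subset\Lambda$ of side $\ell$. To each, assign a vector $v(\Delta)\in\mathbb R^{\mathcal F}$ from a fixed finite list, by any rule depending on the image. If $t\to\infty$ and $\ell^d\theta^2\to\infty$, then
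$$
\mathcal D(Q)\ge\theta^2\ell^d\,\mathbb E_B\sum_\Delta\sum_{\vec\alpha\in\mathcal F}\Big[v_{\vec\alpha}(\Delta)\,\mathcal R_\Delta(L_{\vec\alpha})-\tfrac12v_{\vec\alpha}(\Delta)^2\Big]-o(N\theta^2). \tag{11}
$$

*Proof.* Let $\vec\beta$ run over the translates of elements of $\mathcal F$ that lie inside one of the cubes, and let $v_{\vec\beta}$ be the corresponding coefficient. Put $T=\sum_{\vec\beta} v_{\vec\beta}\hat L_{\vec\beta}(\vec c)$. By Eq. (2),
$$
\mathcal D(Q)\ge-\theta\,\mathbb E_QT-\mathbb E_B\ln\hat P_{\vec C}\big(e^{-\theta T}\big). \tag{12}
$$

Under $Q$, the noise has the law $P_*$. For a fixed cube and a fixed vector of the list, the contribution to $T$ has $L^2(P_*)$ norm $O(\ell^{d/2})$. Summing over the cubes and over the list gives
$$
\theta|\mathbb E_QT|\le KN\theta\ell^{-d/2}=o(N\theta^2).
$$

Under $\hat P_{\vec C}$ the pixels are independent, and $\hat L_{\vec\beta}$ has the mean $\theta L_{\vec\beta}(\vec C)+O(e^{-t^2})$. The covariance of $\hat L_{\vec\beta}$ and $\hat L_{\vec\beta'}$ is $\delta_{\vec\beta\vec\beta'}+o(1)$, and it vanishes when their supports are disjoint. These estimates are uniform in $\vec C$.

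For the higher cumulants we use [13, Ch. 9]. If $M$ variables are bounded by $H$ and have a dependency graph of degree at most $D$, the $j$-th cumulant of their sum has modulus at most $2^{j-1}j^{j-2}M(D+1)^{j-1}H^j$. Here $M=O(N)$, $D=O(1)$ and $H\le t^K$. The cumulant series thus converges at $-\theta$, and its terms with $j\ge3$ sum to $O(Nt^K\theta^3)$. Hence
$$
\ln\hat P_{\vec C}(e^{-\theta T})=-\theta^2\sum_{\vec\beta}\Big[v_{\vec\beta}L_{\vec\beta}(\vec C)-\tfrac12v_{\vec\beta}^2\Big]+o(N\theta^2).
$$
Rewriting the sum with the $\mathcal R_\Delta$ changes it by $O(N/\ell)$. Substitution in Eq. (12) completes the proof. ∎

### D. Evaluation of the upper bound for Gibbs trial distributions

Define the local observable $q_R=\sum_{\alpha:\,e_\alpha=e_1}\gamma_{\Delta_R}(l_\alpha(C_0)|\cdot)^2$. If $\nu_a$ has a trivial tail, backward martingale convergence gives
$$
\lim_{R\to\infty}\nu_a(q_R)=W_{e_1}(\nu_a). \tag{13}
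$$

**Lemma 3.** Let $t\to\infty$ and $N\to\infty$.

(a) Fix $R$. Suppose that the conditional law of $\nu$ in each interior cube $\Delta_R(n)$ is uniformly $1+o(1)$ times the Gibbs kernel. Then
$$
U(\nu)\le\tfrac12Ne^{-2e_1t}\,[\bar\nu(q_R)+o(1)].
$$

(b) Assume (H3), and let $\nu_b$ be a phase with $E_b\ge E$. Then $W_E(\nu_b)<\infty$ and
$$
U(\nu_b|_\Lambda)\le\tfrac12Ne^{-2Et}\,[W_E(\nu_b)+o(1)]+o(\mathcal S).
$$

*Proof.* Take $R$ fixed in (a), and $R=t^2$ in (b). The sites for which $\Delta=\Delta_R(n)$ is not interior contribute $O(R\mathcal Se^{-2e_1t})$, which fits within the stated errors.

For the other sites, condition also on the pixels outside $\Delta$. By Jensen's inequality, $\mathbb E\,m_{n\alpha}^2$ is at most the second moment of the resulting conditional mean $m'_{n\alpha}$. By Eq. (8), the conditional law inside $\Delta$ is that of the trial distribution, reweighted by
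$$
\Pi=\prod_{j\in\Delta,\ j<n}\Big[1+\xi_j\sum_{\beta\in I}e^{-te_\beta}\hat l_\beta(z_j)\,l_\beta(C_j)\Big].
$$
Here $\xi_j=1+O(t^Ke^{-e_1t})$ depends only on $\vec z$. Since $R\le t^2$, we have $\Pi=1+o(1)$ uniformly. This proves (a), because the modes with $e_\alpha>e_1$ contribute $o(Ne^{-2e_1t})$.

For (b), consider a multi-index $\vec\beta$ of energy at most $E$ whose support contains $n$. It has at most $J=\lfloor E/e_1\rfloor$ sites. One of the shells $\Delta_{2u}(n)\setminus\Delta_u(n)$, with $u=2^{-j}R$ and $1\le j\le J$, therefore misses its support. Factor $L_{\vec\beta}=L^{in}L^{out}$ across this shell.

By (H3), the conditional mean of $L_{\vec\beta}$ given the exterior of $\Delta_{2u}(n)$ is within $Ke^{-\kappa R}$ of $\nu_b(L^{in})L^{out}$ in $L^2$. This last quantity is constant. Indeed, either the outer part is empty, or the inner part has energy below $E_b$ and $\nu_b(L^{in})=0$. Consequently, if $\vec\beta$ is supported in $\Delta$,
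$$
\big\|\gamma_\Delta(L_{\vec\beta}|\cdot)-\nu_b(L_{\vec\beta})\big\|_{L^2(\nu_b)}\le Ke^{-\kappa R}. \tag{14}
$$
If the support leaves $\Delta_R(n)$, the same argument gives $|\nu_b(L_{\vec\beta})|\le Ke^{-\kappa R}$. This holds for every $R$, so $W_E(\nu_b)<\infty$.

Now expand $e^{-te_\alpha}\gamma_\Delta(l_\alpha(C_n)\Pi\,|\cdot)$ over the multi-indices $\vec\beta$ in $\Delta$ with last site $n$ and $\beta_n=\alpha$. Each occupied site has at most $t^K$ possible positions and carries a factor of modulus at most $t^Ke^{-te_{\beta_j}}$. The terms of energy above $E$ therefore sum to $O(t^Ke^{-E^+t})$, where $E^+>E$ is the next energy level.

There are at most $t^K$ other terms, and Eq. (14) applies to each. Their means vanish below the energy $E$. Thus
$$
e^{-te_\alpha}m'_{n\alpha}=(1+o(1))\,e^{-Et}\Big[\sum_{E_{\vec\beta}=E}\nu_b(L_{\vec\beta})\prod_{j<n}\hat l_{\beta_j}(z_j)+o_{L^2}(1)\Big],
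$$
with the convention $\hat l_0=1$. Since $\vec z$ has the law $P_*$, these products are orthonormal up to errors $O(e^{-t^2})$. Squaring and summing over $\alpha$ and $n$ proves (b). ∎

### E. Evaluation of the lower bound when the domains are macroscopic

The relevant cubes have a volume of order $e^{2Et}$. At this scale, the relative entropy per cube between the generated law and the data stays bounded. This is why (H2) needs no rate.

**Lemma 4.** Consider Gibbs data satisfying (H1) and (H2), and let $t\to\infty$ with $Ne^{-2Et}\to\infty$. If $\mathrm{KL}(P\|P^{ini})=O(Ne^{-2Et})$, then every limit point of $\bar P$ is a mixture $\sum_aw_a\nu_a$.

If this entropy bound holds for $P=B$, and $\bar B\to\sum_aw_a\nu_a$, then for every $E'\le E$,
$$
\liminf\frac{\mathcal D(Q)}{Ne^{-2E't}}\ge\frac12\sum_aw_aW_{E'}(\nu_a). \tag{15}
$$

*Proof.* Fix $\epsilon$ and $M$, take $k$ from (H2), and put $\ell=\lceil(Me^{2Et})^{1/d}\rceil$. Cover all but $o(N)$ sites by $\mathcal N$ disjoint interior cubes of side $k\ell$. Then $\mathrm{KL}(P\|P^{ini})=O(\mathcal N)$.

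Call such a cube bad if the event in (H2) occurs in it. Under $P^{ini}$, given its exterior, it is bad with probability at most some positive $p_\ell\to0$. The number $Y$ of bad cubes thus satisfies $\mathbb E_{P^{ini}}\,p_\ell^{-Y}\le2^{\mathcal N}$. Eq. (2) then gives $\mathbb E_PY=o(\mathcal N)$.

Now let $\epsilon\to0$ and $M\to\infty$ sufficiently slowly. We obtain disjoint cubes of side $\ell$, with $\ell^de^{-2Et}\to\infty$, that cover all but $o(N)$ sites. On average over these cubes and over $P$, the distance from $\mathcal R_\Delta$ to its nearest phase $\nu_{a(\Delta)}$ tends to zero. This proves the first assertion. Distinct ergodic measures are linearly independent, so $w_a$ is the limiting expected fraction of cubes with $a(\Delta)=a$.

Finally, apply Lemma 2 with $v_{\vec\alpha}(\Delta)=\nu_{a(\Delta)}(L_{\vec\alpha})$. It gives Eq. (15) with the sum (5) restricted to $\mathcal F$, and $\mathcal F$ is arbitrary. ∎

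## IV. Convergence properties of the backward dynamics for large images

This section combines the two bounds to answer the three questions of the introduction.

### A. Criterion for a noising time independent of the size

A *block dynamics* divides the image into cubes of a fixed side $\ell$. It runs the same irreducible reversible jump process on $\mathcal A^{\ell^d}$ independently in each cube. The side of $\Lambda$ is then a multiple of $\ell$.

**Theorem 1.** Let $\mu$ be any ergodic translation-invariant field on $\mathcal A^{\mathbb Z^d}$, and let $P^{ini}=\mu|_\Lambda$. The following are equivalent.

(a) For every block dynamics, $\displaystyle\lim_{t\to\infty}\limsup_{N\to\infty}\mathrm{dist}(\bar B,\mu)=0$.

(b) For every local $f$ and every $\epsilon>0$, there is $\kappa>0$ such that $\mu(|\mathcal R_\Lambda(f)-\mu(f)|>\epsilon)\le e^{-\kappa N}$ for large $N$.

If $\mu$ is a Gibbs measure of a finite-range interaction, they hold exactly when $\mu$ is its only translation-invariant Gibbs measure.

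Condition (b) is the exponential rate property studied in [14].

*Proof.* Eqs. (2) and (10) show that (b) implies (a).

Suppose that (b) fails. There are then a local $f$ with values in $[0,1]$, an $\epsilon\in(0,1)$ and a sequence of sizes along which the event $\{\mathcal R_\Lambda(f)>\mu(f)+2\epsilon\}$ has probability $e^{-o(N)}$. Fix a large $\ell$ and round the sides up to multiples of $\ell$. The same probability estimate holds with $\epsilon$ in place of $2\epsilon$. Let $\nu$ be $P^{ini}$ conditioned on this event, so that $\mathrm{KL}(\nu\|P^{ini})=o(N)$.

Let $G$ be the set of block configurations with $\mathcal R_{\rm block}(f)\le\mu(f)+\epsilon/4$. For large $\ell$, the set $G$ is non-empty, and under $\nu$ at least a fraction $\epsilon/2$ of the blocks lie outside $G$.

Choose a fully supported $p_*$ with $p_*(G)=p=\epsilon/16$. Each block is resampled from $p_*$ at rate one. Independently, it is resampled at rate one from $p_*$ conditioned on its current value of $\mathbf 1_G$. The gap $e_1=1$ is simple, with $l_1\propto\mathbf 1_G-p$.

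Suppose that (a) holds for this dynamics. Let $t\to\infty$ so slowly that
$$
\bar B\to\mu,\qquad Ne^{-2t}\to\infty,\qquad \mathrm{KL}(\nu\|P^{ini})=o(Ne^{-2t}).
$$
Along a subsequence, the expected fraction of generated blocks in $G$ tends to some $g$. Treat the blocks as pixels. Use Lemma 1 with the bound $\mathbb E\,m_{n1}^2\le\mathbb E\,l_1(C_n)^2$. Use Lemma 2 with the single cube $\Lambda$ and $v=(g-p)/\sqrt{p(1-p)}$. Together they give
$$
(g-p)^2\le1-\epsilon/2+p^2,\qquad\text{hence}\qquad g\le1-\epsilon/8 .
$$

Put $\delta=\epsilon/(20d)$. Shift a block outside $G$ by any lattice vector in $[0,\delta\ell]^d$. For large $\ell$, the resulting cube $\Delta$ still has $\mathcal R_\Delta(f)>\mu(f)+\epsilon/8$. Since $\bar B\to\mu$, this event has $\mu$-probability at least $\delta^d\epsilon/8$. For large $\ell$ this contradicts the ergodic theorem.

In the Gibbs case, uniqueness gives (b) by (F). If there is a second phase, its marginal is at most $e^{K\mathcal S}$ times that of $\mu$, and (b) fails. ∎

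### B. Selection rule and critical time at phase coexistence

**Theorem 2.** Assume (H1) and (H2). Let $\nu_a$ be a phase that is not optimal, and assume (H3) if $E_a>e_1$. Put
$$
t_a=\frac{\ln N}{2dE_a}. \tag{16}
$$

(i) Let $t\to\infty$ with $t-t_a\to-\infty$. For any Gibbs data, including $P^{ini}=\nu_a|_\Lambda$, every limit point of $\bar B$ is a mixture of phases in which $\nu_a$ has weight zero.

(ii) Assume also (H4), and let $P^{ini}=\nu_a|_\Lambda$. If $N\to\infty$ and $t-t_a\to+\infty$, then $\bar B\to\nu_a$.

In particular, suppose that (i) applies to every non-optimal phase and that the optimal phase $\nu_b$ is unique. Then, for all Gibbs data,
$$
\lim_{t\to\infty}\limsup_{N\to\infty}\mathrm{dist}\big(\bar B,\nu_b\big)=0. \tag{17}
$$

*Proof.* Take $E=E_a$, so that $Ne^{-2Et}/\mathcal S=e^{2E(t_a-t)}$.

(i) Use an optimal phase $\nu_b$ as the trial distribution in Lemma 1. If $E=e_1$, evaluate $U$ by Lemma 3(a) and Eq. (13). Otherwise use Lemma 3(b). The cost (6) is negligible, so
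$$
\mathrm{KL}(B\|P^{ini})+\mathcal D(Q)\le\tfrac12Ne^{-2Et}\,[W_E(\nu_b)+o(1)]. \tag{18}
$$
Lemma 4 therefore applies. Pass to a subsequence along which $\bar B\to\sum_jw_j\nu_j$.

Comparing Eqs. (15) and (18) for $E'<E$ shows that $w_j=0$ whenever $E_j<E$. Comparing them for $E'=E$ gives
$$
\sum_jw_jW_E(\nu_j)\le W_E(\nu_b).
$$
By the optimality of $\nu_b$, every phase with $E_j\ge E$ has $W_E(\nu_j)\ge W_E(\nu_b)$. The inequality is strict for $j=a$. Hence $w_a=0$.

(ii) Use $\nu=P^{ini}$ in Lemma 1. Eq. (10) if $E=e_1$, or Lemma 3(b) otherwise, gives
$$
\mathrm{KL}(B\|P^{ini})=O(Ne^{-2Et})+o(\mathcal S)=o(\mathcal S).
$$
By (H4) and Eq. (2), $\mathcal R_\Lambda$ converges to $\nu_a$ in $B$-probability. ∎

### C. Effective interaction of the generated images

The next result covers all times with $t\to\infty$ and $Ne^{-2e_1t}\to\infty$, including the critical window around $\frac{\ln N}{2de_1}$. Since the phases are linearly independent, there is a local observable $h$ with $\nu_a(h)=W_{e_1}(\nu_a)$ for all $a$. For any such $h$, define
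$$
P^{eff}(\vec C)\propto P^{ini}(\vec C)\,\exp\Big[-\tfrac12Ne^{-2e_1t}\,\mathcal R_\Lambda(h)\Big]. \tag{19}
$$

**Theorem 3.** Consider Gibbs data satisfying (H1) and (H2). If $t\to\infty$ and $Ne^{-2e_1t}\to\infty$, then
$$
\mathrm{KL}\big(B^{[0,t]}\,\|\,P^{eff}\big)=o(Ne^{-2e_1t}). \tag{20}
$$

*Proof.* Take $E=e_1$ and put $s=Ne^{-2e_1t}$. Define $\Psi(P)=\mathrm{KL}(P\|P^{ini})+\frac s2\bar P(h)$. Then $\mathrm{KL}(B\|P^{eff})=\Psi(B)-\Psi(P^{eff})$.

Both $B$ and $P^{eff}$ have relative entropy $O(s)$ with respect to $P^{ini}$. By Lemma 4, we may pass to a subsequence along which $\bar B\to\sum_aw_a\nu_a$ and $\bar P^{eff}\to\sum_aw'_a\nu_a$. Eq. (15) then reads $\mathcal D(Q)\ge\frac s2[\bar B(h)-o(1)]$.

For fixed $R$, the conditional kernels of $P^{eff}$ are $1+O(e^{-2e_1t})$ times the Gibbs kernels. Lemmas 1 and 3(a) with $\nu=P^{eff}$ therefore give
$$
\limsup\frac{\Psi(B)-\Psi(P^{eff})}{s}\le\frac12\sum_aw'_a\big[\nu_a(q_R)-\nu_a(h)\big].
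$$
By Eq. (13), the right-hand side vanishes as $R\to\infty$. ∎

### D. Discussion

Eq. (19) charges each domain $\frac12e^{-2e_1t}$ times its volume times its squared magnetization. Linearizing this charge in the magnetization recovers the form of Eq. (1).

By Eq. (2), events of $P^{eff}$-probability at most $e^{-\kappa s}$ have vanishing probability under $B$. Suppose, for instance, that $s/\mathcal S\to\lambda\in(0,\infty)$, and that under $P^{ini}$ the variable $\mathcal R_\Lambda(h)$ obeys a large deviation principle with speed $\mathcal S$ and rate $J$. Its generated value then concentrates on the minimizers of $J(x)+\lambda x/2$.

One conclusion needs none of (H1)–(H4). For any Gibbs data, let $t\to\infty$ with $s/\mathcal S\to\infty$, and let $\beta$ be a limit point of $\bar B$. Apply Lemma 2 with one cube and $v_\alpha=\beta(l_\alpha)$, together with Lemmas 1 and 3(a). This gives
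$$
W_{e_1}(\beta)\le\lim_{R\to\infty}\nu(q_R)
$$
for every translation-invariant Gibbs measure $\nu$. The squared magnetization of the output thus never exceeds the Edwards–Anderson parameter of any phase.

## V. Application to generative models based on Markov jumps

This section gives a criterion for (H2) and (H4), and applies it to two examples.

### A. Macroscopic domains from a Peierls bound

**Proposition.** Assume (H1) and $d\ge2$. Suppose that there are local, translation-covariant labels $\sigma_n\in\{0,1,\dots,A\}$, where $0$ marks a defect, such that:

1. neighboring non-zero labels are equal;
2. for every $a$, the sites labelled $a$ contain an infinite connected set, $\nu_a$-almost surely;
3. for every $a$ and every finite set $\Gamma$, $\nu_a(\sigma=0\text{ on }\Gamma)\le Kp^{|\Gamma|}$, where $p\le\frac12e^{-2}3^{-d}$.

Then (H2) and (H4) hold.

The argument follows the tightness estimates of the theory of phase separation [15].

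*Proof.* In a cube $\Delta$ of side $\ell$, work in the inner cube where the labels depend only on the pixels of $\Delta$. A *contour* is a $*$-connected component of its defects, where $*$-neighbors are sites at sup-distance one. For a cutoff $u$, put
$$
G_\Delta=\sum_{\Gamma:\ |\Gamma|>u}g(\Gamma),\qquad g(\Gamma)=\frac{|\Gamma|}{\ell}\min\big(|\Gamma|^{1/(d-1)},\ell\big),
$$
where the sum runs over contours.

*Step 1: exponential moment.* We have $e^{g(\Gamma)}-1\le\ell^{-1}|\Gamma|^2e^{|\Gamma|}$. At most $(e3^d)^j$ $*$-connected sets of size $j$ contain a given site. Expand the product over contours and use assumption 3. For any $M$ disjoint cubes, this gives
$$
\nu_a\big(e^{\sum_\Delta G_\Delta}\big)\le K\exp\big(\eta_uM\ell^{d-1}\big),\qquad\eta_u=\sum_{j>u}j^22^{-j}. \tag{21}
$$

*Step 2: impure cubes contain large contours.* We use two geometric facts about a cube [16].

- If a set separates two sites, one of its $*$-connected components does so.
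- After a set $\Gamma$ is removed, the components occupying at most half of the cube have total size at most $K|\Gamma|^{d/(d-1)}$. This follows from the isoperimetric inequality.

Call a site *deep of type $a$* if it lies in a connected set of $u'$ sites labelled $a$, where $u'>Ku^{d/(d-1)}$ is fixed. This is a local event. By assumption 2, its $\nu_a$-probability has a positive lower bound independent of $u$.

Suppose that $\Delta$ is not $\epsilon$-pure, and that $\mathcal R_\Delta$ is within $\epsilon'$ of a mixture of phases. If $\epsilon'=\epsilon'(\epsilon,u)$ is small, two weights of this mixture exceed some $\delta(\epsilon)>0$. For large $\ell$ there are then at least $\kappa\delta\ell^d$ deep sites of each of two types.

By assumption 1, two deep sites of different types are separated by a contour. One of them lies in a component occupying at most half of the cube, so this contour has more than $u$ sites. A contour separates at most
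$$
K\ell^d\min\big(|\Gamma|^{d/(d-1)},\ell^d\big)\le K\ell^{d+1}g(\Gamma)
$$
pairs. Counting pairs gives $G_\Delta\ge\kappa_\epsilon\ell^{d-1}$, with $\kappa_\epsilon>0$ independent of $u$.

*Step 3: conclusion.* Take $\epsilon<1$ and choose $u$ with $\eta_u\le\epsilon\kappa_\epsilon/2$. In a cube of side $k\ell$, every Gibbs kernel is at most $e^{K(k\ell)^{d-1}}$ times the marginal of $\nu_1$. By (F), Step 2 and Eq. (21), the event in (H2) has probability at most
$$
k^de^{-\kappa\ell^d}+K\exp\Big[\big(Kk^{d-1}-\tfrac12\epsilon\kappa_\epsilon k^d\big)\ell^{d-1}\Big].
$$
For $k$ large enough, this tends to zero as $\ell\to\infty$, which proves (H2).

The same estimates, applied to one cube under $\nu_a$, show that it fails to be $\epsilon$-pure with probability at most $Ke^{-\kappa\ell^{d-1}}$. Take $\epsilon$ smaller than a third of the distances between phases, and enlarge $\Lambda$ one layer at a time. The empirical field moves by uniformly small steps and converges almost surely to $\nu_a$. If it starts farther than $\epsilon$ from $\nu_a$, one of these cubes is therefore not $\epsilon$-pure. Summing over their sides proves (H4). ∎

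### B. Example of the Potts model with uniform jumps

Consider the nearest-neighbor $q$-state Potts model in $d\ge2$ at its transition point $\beta_c$. For large $q$, it has exactly $q$ ordered phases and one disordered phase, all with trivial tail [17].

Label a site by a color if its unit cube has that single color. Label it "disordered" if all neighboring spins of this cube differ, and as a defect otherwise. The chessboard estimate [18] gives assumption 3 on the torus at all temperatures, with $p\to0$ as $q\to\infty$. The bound passes to the phases by approaching $\beta_c$ from either side, and in each phase its own label percolates [17,18].

Let each pixel be resampled uniformly at rate one. Then $e_1=1$ and
$$
W_{e_1}(\nu)=q\sum_{C}\nu(C_0=C)^2-1.
$$
This weight vanishes in the disordered phase and takes a common value $W>0$ in the ordered phases. For data drawn from an ordered phase and $t\to\infty$, Theorem 2 gives
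$$
\bar B\longrightarrow\begin{cases}\text{the disordered phase}&\text{if } t-\frac{\ln N}{2d}\to-\infty,\\[2pt] \text{the phase of the data}&\text{if } t-\frac{\ln N}{2d}\to+\infty,\ N\to\infty.\end{cases}
$$

Let $u_o>u_d$ be the numbers of satisfied bonds per site in the ordered and disordered phases. In Theorem 3, one may take $h$ affine in the bond energy. Up to negligible boundary terms, $P^{eff}$ is then the Potts model at the inverse temperature
$$
\beta_c-\frac{W}{2(u_o-u_d)}\,e^{-2t}.
$$

### C. Example with spin flips where $j$-spin correlations decide

At low temperature in $d\ge2$, the zero-field Ising model has exactly two phases $\nu_\pm$, with magnetizations $\pm m$ and $m>\frac12$. They satisfy (H1) and (H3). They also satisfy the assumptions of the Proposition, with the labels given by unit cubes of constant sign [19].

Put $2j$ spins in each lattice cell, each flipping at the rate $\zeta$ as in [1], so that $e_1=2\zeta$. Let $S$ and $S'$ be the products of the first $j$ and the last $j$ spins of a cell. Set $\tau=+1$ if $S=S'=+1$, and $\tau=-1$ otherwise. Give a configuration the weight
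$$
e^{\beta\sum_{n\sim n'}\tau_n\tau_{n'}}\prod_n3^{(1+\tau_n)/2}.
$$
The factor $3$ compensates the degeneracy of $\tau=-1$. The field $\tau$ is thus the zero-field Ising model, and the cells are independent given $\tau$. All the hypotheses are inherited.

Only products of complete groups of $j$ spins can have non-zero means. Since $\nu_\pm(S)=\nu_\pm(S')=(1\pm2m)/3$, we find
$$
E_\pm=je_1,\qquad W_\pm=\tfrac29(1\pm2m)^2.
$$
The minus phase is selected, and the plus phase is recovered at the time $\frac{\ln N}{2dje_1}+O(1)$. Every order of the hierarchy of spin correlations in [1] can therefore be the deciding one.

## VI. Application to generative models based on Pearson diffusions

This section checks the conditions of section II.A for the three diffusions of [1], and treats the lattice gas.

### A. Verification of the conditions on the propagator

The eigenvectors are polynomials, and the steady states are Gaussian, Gamma or Beta distributions. The tail condition follows. Square-integrability follows from $k_{2t}(C,C)<\infty$. It remains to bound $1/k_t$.

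- For the Ornstein–Uhlenbeck process, the Gaussian propagator gives $k_t(C,c)\ge\kappa e^{-o(1)c^2}$.
- For the Square-Root process, the propagator is a Poisson mixture of Gamma distributions. Its first term gives $k_t(C,c)\ge\kappa e^{-o(1)c}$.
- For the Jacobi process, $e_\alpha$ grows quadratically and $\|l_\alpha\|_\infty$ polynomially, so $k_t\to1$ uniformly.

In all three cases $l_1(x)$ is proportional to $x-m_1^*$, where $m_1^*$ is the steady mean. Under (H1) and (H2), a phase is thus eliminated as soon as another phase has its mean pixel value strictly closer to $m_1^*$.

### B. Example of the lattice gas with Ornstein–Uhlenbeck dynamics

Write the low-temperature Ising model with occupation variables in $\{0,1\}$. Its liquid and vapor phases have the densities $\rho_\pm=(1\pm m)/2$. With the normalization of [1], $e_1=\omega$ and $l_1(x)=\sqrt{2\omega}\,x$, so that $W_\pm=2\omega\rho_\pm^2$.

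A model built exactly from the liquid therefore generates the vapor if $t\to\infty$ and $t-\frac{\ln N}{2d\omega}\to-\infty$. For large images, it generates the liquid if this difference tends to $+\infty$.

Since $\rho_++\rho_-=1$, we may take $h=2\omega(C_0-\rho_+\rho_-)$ in Theorem 3. This gives
$$
P^{eff}(\vec C)\propto P^{ini}(\vec C)\exp\Big(-\omega e^{-2\omega t}\sum_nC_n\Big),
$$
which is a shift of the chemical potential. In the critical window, this shift is of the order of the inverse side of the image. For $d=2$ with fixed boundary conditions, the resulting competition between field and boundary is the droplet problem solved by Schonmann and Shlosman [20].

The selection rule also suggests a remedy. If the noise is centered at $\rho_+$, the liquid becomes the unique optimal phase. By Eq. (17), it is then reproduced to any given accuracy in a time independent of $N$.

## VII. Conclusion

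We have determined how the convergence found in [1] at fixed $N$ changes for large images with finitely many pixel values, at the level of averaged local observables.

(a) For an ergodic field, a noising time independent of the size works for all block dynamics exactly when the ergodic theorem holds at an exponential rate.

(b) For Gibbs data satisfying the hypotheses of Theorem 2, the forward spectrum ranks the coexisting phases. The backward dynamics generates the optimal ones, and a losing phase is recovered at the time $\frac{\ln N}{2dE_a}+O(1)$.

(c) Under (H1) and (H2), at the entropy scale $Ne^{-2e_1t}$, the output is the data law with the explicit additional interaction of Eq. (19).

Two questions are left open. The rule does not separate phases with equal $E_a$ and $W_a$, where higher orders or Imry–Ma fluctuations [21] should decide. We also do not know whether (H2) follows from (H1) for finite-range interactions.
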